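\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dhell}{\operatorname{d}_{\mathrm{Hell}}}

\title{Polynomial-time sampling from levels that report failures,\\ with applications to Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies sampling from an intractable target distribution through an approximation, called a level, whose evaluation fails on an unknown and arbitrary set. In Bayesian inverse problems, this happens where the forward solver diverges or an error estimator rejects its solution. A failure set of small probability can disconnect the level, and the standard error bounds require this probability to vanish as the dimension grows. We show that no such decay is needed. We assume that the target has a Lipschitz score and satisfies a Poincar\'e inequality, with condition number $\kappa$, that an $M$-warm start is given, and that every evaluation either reports failure or returns the score up to a bounded error. If the failure probability plus the normalized mean-square error is at most $\epsilon^2/(M\kappa)$, up to a logarithmic factor that does not involve the dimension, then a polynomial-time algorithm samples the target to Hellinger accuracy $\epsilon$. For $M=2$, this threshold is optimal up to logarithmic factors. The key ingredient is a recursion over time scales that keeps a successful evaluation within bounded Euclidean distance of a Langevin path while the path crosses the failure set. The degree of the polynomial is large, and large errors that go unreported are not covered.
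\end{abstract}

\section{Introduction}

Many sampling problems in scientific computing have a target $\pi\propto e^{-V}$ on $\R^d$ that cannot be evaluated. One evaluates approximations instead, called levels, such as posteriors with a discretized forward model \cite{Stuart}. Alsup, Venturi, and Peherstorfer \cite{AVP} analyze this setting in two steps. They first choose a level within Hellinger distance $\epsilon/2$ of $\pi$, a rule that does not involve the dimension. They then sample from that level, assuming that their sampler converges at a uniform rate on all levels. However, closeness to a well-behaved target does not make a level well behaved.

The simplest obstruction is a level that fails for some parameters, because a nonlinear solver diverges or a mesh is flagged as too coarse. Suppose that $\pi$ is a standard Gaussian and that evaluations fail on the slab $|\theta_1|\le\delta$. Assigning zero density to failures gives a level within Hellinger distance $\sqrt\delta$ of $\pi$ that has two components. A Metropolis-adjusted Langevin chain with step size $h\ll\delta^2$ jumps the slab with probability $e^{-\Omega(\delta^2/h)}$ per step, and $h$ has to shrink polynomially with $d$ \cite{RR}. This raises the question of whether the level must be refined as the dimension grows, or whether some efficient method tolerates an arbitrary failure set of fixed probability.

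\paragraph{Our contributions}
We construct such a method for targets with Lipschitz score and a Poincar\'e inequality, given a warm start and levels that report every large error as a failure. Our contributions are: \textbf{(1)} a polynomial-time sampler for which the admissible level error, including the failure probability, is independent of the dimension (Theorem~\ref{thm:main}); \textbf{(2)} a lower bound showing that the dependence of this admissible error on the accuracy and the condition number is optimal up to logarithms (Proposition~\ref{prop:lower}); \textbf{(3)} consequences for Bayesian inverse problems, including a dimension-free Hellinger rule for levels that are truncations of the target (Section~\ref{sec:bayes}). The levels need no continuity, connectedness, or functional inequality.

The result concerns what is possible in polynomial time. The degree of the polynomial is large, and we do not improve the dependence of the costs on $\epsilon$ in \cite{AVP}. The method builds on Langevin dynamics and makes no statement about Stein variational gradient descent (SVGD).

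\paragraph{Related work on multilevel sampling}
The analysis of multilevel SVGD in \cite{AVP} was extended in \cite{AHPP} to general convergence rates that are again uniform over the levels. The multilevel estimator of \cite{WZ} assumes gradient errors that are small at every parameter. Delayed-acceptance and multilevel Markov chain Monte Carlo methods \cite{CF,DKST} rely on the mixing of chains on the levels. In contrast, we impose a mixing assumption on the intractable target only.

\paragraph{Related work on sampling with inexact evaluations}
Uniformly bounded errors in the potential or its gradient are treated in \cite{AK,DK}, and stochastic errors in \cite{CCDR}. Closest to our work is \cite{LLT}, which shows that Langevin Monte Carlo with a warm start tolerates score errors that are small in $L^2(\pi)$. Without a warm start, Langevin dynamics are not robust to such errors \cite{CCSW}. A failed gradient that is replaced by zero is an error of typical size $\sqrt d$, so $L^2$ bounds require a failure probability of order at most $1/d$. Recent samplers with $d^{o(1)}$ queries \cite{OAI,ZW} assume exact answers at arbitrary points, and \cite{BMDBJ} considers corrupted data rather than corrupted evaluations. Our aim is analogous to that of dimension-free robust estimation \cite{DKKLMS,LRV}.

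Our method solves an instance of computational concentration of measure, which is the task of finding a point of a large set near a random point. This task was solved in \cite{EMM} for product measures that can be sampled, whereas our measure is unknown and can only be queried on the set itself. Our main analytic tool, Lemma~\ref{lem:occ}, is a dimension-free stationary version of an estimate of Davie \cite{Davie}, proved by Dirichlet-form arguments in the spirit of \cite{KV,Wu}. We also use Hopf's maximal inequality \cite{Hopf}, the forward-backward decomposition of \cite{LZ}, and the Girsanov comparison of \cite{CCLLSZ}.

\section{Preliminaries: Levels that can fail}

We write $|\cdot|$ for the Euclidean norm, $\Pi_r$ for the projection onto the centered ball of radius $r$, and $\dhell(\mu,\nu)^2=1-\int\sqrt{\mathrm d\mu\,\mathrm d\nu}$. The letter $C$ denotes absolute constants. An operation is an arithmetic operation on real numbers or a draw of a uniform or Gaussian variable.

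\subsection{Assumptions}

\begin{assumption}\label{asm:target}
The target $\pi\propto e^{-V}$ has $V\in C^2(\R^d)$ with $\|\nabla^2V\|_{\mathrm{op}}\le\beta$. It satisfies $\lambda\Var_\pi(\phi)\le\bE_\pi|\nabla\phi|^2$ for all smooth $\phi$, where $0<\lambda\le\beta$. We set $\kappa=\beta/\lambda$.
\end{assumption}

\begin{assumption}\label{asm:level}
An evaluation of level $\ell$ at $\theta$ either reports failure or returns a vector $g$ with $|g-\nabla V(\theta)|\le\sqrt\beta$. The answer is a measurable function of $\theta$ and, possibly, of a fresh random number.
\end{assumption}

\begin{assumption}\label{asm:warm}
One draw from a distribution $\mu_0\le M\pi$ is given.
\end{assumption}

We measure the error of a level by
\[
\Delta_\ell^2=\bE_{\theta\sim\pi}\min\big\{1,\ |g-\nabla V(\theta)|^2/\beta\big\},
\]
where a failure counts as an infinite error. Thus, $\Delta_\ell^2$ is the failure probability plus the normalized mean-square error of the successful evaluations. Some initial information as in Assumption~\ref{asm:warm} is necessary, because a level may fail everywhere outside a ball at an unknown location.

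\subsection{Langevin dynamics}

Until the end of Section~\ref{sec:proof}, we rescale space so that $\beta=1$. We also assume there that $V$ is smooth with bounded derivatives of all orders $\ge2$. This loses no generality. Convolving $V$ with a symmetric mollifier of radius $r$ changes $V$ by at most $r^2$ and $\nabla V$ by at most $r$. For small $r$, the assumptions then hold with $(2\beta,\lambda/2,2M)$. We run the algorithm with these constants and let $r\to0$ in the analysis.

A \emph{Langevin path} solves $\mathrm dX_s=-\nabla V(X_s)\,\mathrm ds+\sqrt2\,\mathrm dB_s$. Its generator is $\cL=\Delta-\nabla V\cdot\nabla$ and its semigroup is $P_s$. We write $\bP_z$ for its law from the point $z$ and $\bP_\pi$ for its stationary law. Appendix~\ref{app:facts} collects the standard facts that we need.

\section{A tracked Langevin method and its cost complexity}

We propose to simulate a Langevin path and, whenever an evaluation fails, to use the gradient from a successful evaluation within distance $O(1)$. The difficulty is to find one. The last success along the path, a time $s$ ago, is at distance about $\sqrt{ds}$. A random perturbation of length one moves only about $d^{-1/2}$ toward the boundary of the failure set. Nevertheless, the following holds.

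\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:target}--\ref{asm:warm} hold with known $\beta,\lambda,M$. Let $0<\epsilon\le1/2$ and $\Lambda=\log(2M\kappa/\epsilon)$. There are an absolute constant $C$ and an algorithm with the following property. If level $L$ satisfies
\begin{equation}\label{eq:rule}
\Delta_L^2\le\frac{\epsilon^2}{CM\kappa\Lambda^{13}},
\end{equation}
then the law $\mu$ of the output satisfies $\dhell(\mu,\pi)\le\epsilon$. The algorithm uses at most $C(dM\kappa/\epsilon)^C$ evaluations of level $L$ and operations.
\end{theorem}

\subsection{Trackers}\label{sec:method}

A \emph{tracker} is a randomized procedure that is attached to a path $X$ at some time. The position of the path at that time is its \emph{seed}. At each moment of its lifetime, the tracker either displays an estimate of $\nabla V(X_s)$ or is \emph{silent}.

A tracker of depth $j\ge1$ steers a small offset $u_s$ so that $X_s+u_s$ avoids regions where failures are frequent. It obtains its estimates from short-lived trackers of depth $j-1$, called \emph{helpers}, which it attaches to shifted copies of $X$. To find the steering direction, it simulates possible futures of the path, called \emph{probes}, and copies of the helpers supply the gradients for these simulations.

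\paragraph{Parameters}
Let $C_1$ be a sufficiently large absolute constant and set
\begin{equation}\label{eq:par}
T=\kappa\Lambda,\qquad R_J=C_1\Lambda,\qquad R_{j-1}=R_j^{13/12},\qquad
\eta=\frac{\epsilon^2}{180\,MTR_J^{12}},\qquad \sigma=\frac{\eta}{\sqrt d},
\end{equation}
where $J\ge0$ is the smallest integer for which $R_0^{10}\ge128d$. Depth $j$ uses the lifetime $T_j$, the period $t_j$, the update step $\tau_j$, and the threshold $\alpha_j$ given by
\[
T_j=R_j^{-12},\qquad t_j=R_j^{-16},\qquad\tau_j=R_j^{-42},\qquad
\alpha_0=\tfrac12,\quad\alpha_j=\alpha_{j-1}-4/R_j .
\]
Note that $T_{j-1}=R_j^3t_j$ and $t_{j-1}\le t_j/R_j$. For large $C_1$ we have $R_{j-1}\ge10R_j$, $\sum_j1/R_j\le1/16$, $\alpha_J\ge1/4$, and $e^{-R_J}\le\eta$. Below, we use without comment that every $R_j$ exceeds a large absolute constant.

Let $\psi(x)=3x^2-2x^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. For $(x,y)\in\R\times\R^d$ set
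\[
\Psi_j(x,y)=-6R_j^{10}\,\psi'\big(R_j(x-\alpha_j)\big)\,\Pi_1y .
\]
This map is bounded by $9R_j^{10}$ and has Lipschitz constant at most $45R_j^{11}$.

\paragraph{Algorithm 1 (tracker of depth $j$ attached to $X$ at time $0$)}
The tracker runs on $[0,T_j)$. All $\xi_l$ below are fresh standard Gaussian vectors.

If $j=0$, evaluate the level at $X_0+\sigma\xi_l$ for $l=1,\dots,\lceil4R_0\rceil$. Display the first returned vector for which $\sigma|\xi_l|\le1$, and be silent if there is none.

If $j\ge1$, write $R=R_j$ and $t=t_j$, set $u_0=0$, and proceed as follows.
\begin{enumerate}
\item \emph{Helpers.} First attach a helper to $X$ at time $0$. At each time $kt$, $k\ge0$, draw a uniform time in $[kt,(k+1)t]$, and at that time attach a helper to the path $X+u_{kt}$. Display the vector of the oldest running helper that is not silent, and be silent if there is none.
\item \emph{Probes.} At each time $s_i=i\tau_j$, $i\ge0$, run $\lceil R^{18}\rceil$ independent probes. A probe copies the states of the running helpers and generates
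\[
\mathrm dX'_s=-g'_s\,\mathrm ds+\sqrt2\,\mathrm dB'_s\quad\text{on }[s_i,s_i+t],\qquad X'_{s_i}=X_{s_i},
\]
with a fresh Brownian motion $B'$. The copies follow $X'$ with their constant shifts and draw fresh random numbers. The vector $g'_s$ is the one displayed by the oldest running copy that is not silent, and is zero if there is none. Let $Y=X'+u_{s_i}$ and $n=\lceil R^{12}+d/\sigma^2\rceil$. The probe draws independent uniform times $r_1,\dots,r_n$ in $[s_i,s_i+t]$, evaluates the level at $Y_{r_l}+\sigma\xi_l$, and records the failure indicators $\chi_l$. It returns
\[
\Pi_{R^2}\Big(\frac1n\sum_{l=1}^n\chi_l\,\big(1,\ \sqrt t\,\xi_l/\sigma\big)\Big)\in\R^{1+d}.
\]
\item \emph{Update $i$.} Let $\hat p_i$ be the average of the probe outputs, and set $\dot u_s=\Psi_j(\hat p_i)$ on $[s_i,s_{i+1})$.
\end{enumerate}

\paragraph{Algorithm 2 (tracked Langevin method)}
Let $h=\min\{T_0,\eta/d\}$ and $X_0\sim\mu_0$. Generate $\mathrm dX_s=-\hat g_s\,\mathrm ds+\sqrt2\,\mathrm dB_s$ on $[0,T]$ and output $X_T$. At every multiple of $T_J$, attach a new tracker of depth $J$ to $X$. At every time $kh$, evaluate the level at $X_{kh}$. On $[kh,(k+1)h)$, let $\hat g_s$ be the returned vector if this evaluation succeeded. Otherwise, let $\hat g_s$ be the display of the current tracker, or zero if it is silent.

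A tracker reads its path and changes its display only at finitely many times. These times are scheduled in advance and do not depend on the path. All drifts are therefore piecewise constant, and both algorithms can be run exactly with finitely many Gaussian draws.

\subsection{Accuracy and costs of trackers}

\begin{proposition}\label{prop:det}
For a tracker of depth $j\le J$, the following hold.
\begin{enumerate}
\item[(a)] If $j\ge1$, its offset satisfies $|u_s|\le1/R_j$.
\item[(b)] If, up to time $s$, the path moves by at most $1$ in every time window of length $T_0$, then any vector displayed at time $s$ is within $4$ of $\nabla V(X_s)$.
\item[(c)] It uses at most $(R_0d/\sigma)^C$ evaluations and operations.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), we have $|u_s|\le9R_j^{10}(T_j+\tau_j)\le1/R_j$.

For (b), a displayed vector was returned by an evaluation at a point $X_{s'}+w+\sigma\xi$. Here $0\le s-s'\le T_0$, $\sigma|\xi|\le1$, and $w$ is a sum of at most one offset from each depth, so that $|w|\le1$. This point is within $3$ of $X_s$, and the evaluation has error at most $1$.

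For (c), let $w_j$ bound the work of a tracker of depth $j$, and hence also its memory and its number of scheduled times. There are at most $R_j^C$ helpers, probes, and copies, so $w_j\le R_j^C\big(w_{j-1}+(d/\sigma)^C\big)$. The claim follows from $w_0\le CR_0d$ and
\[
\prod_{j=1}^JR_j=R_0^{\sum_{j=1}^J(12/13)^j}\le R_0^{12}.\qedhere
\]
\end{proof}

We call a path \emph{regular} on an interval if it moves by less than $1/2$ in every window of length $T_0$ within that interval. Appendix~\ref{app:facts} shows that
\begin{equation}\label{eq:reg}
\bP_\pi\big(X\text{ is not regular on }[0,S]\big)\le\lceil S\rceil e^{-R_0}.
\end{equation}

\subsection{Trackers with a good seed are not silent}

Let $f(\theta)$ be the probability that an evaluation at $\theta$ fails. For $j\ge1$, define
\[
b_0(\theta)=\bE f(\theta+\sigma\xi),\qquad b_j=\frac1{t_j}\int_0^{t_j}P_sb_0\,\mathrm ds,\qquad p_j=\big(b_j,\ \sqrt{t_j}\,\nabla b_j\big).
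\]
Thus, $b_j(\theta)$ is the expected rate of failures near a Langevin path of duration $t_j$ from $\theta$. By \eqref{eq:revP}, we have $\sqrt{t_j}\,|\nabla b_j|\le1$. The sets of \emph{good seeds} are
\[
\cS_j=\Big\{\theta:\ \max_{0\le i\le j}b_i(\theta)<\alpha_j\Big\},\qquad \cS_J\subset\dots\subset\cS_0 .
\]
The probes estimate $p_j$ through the path functional
\[
O_j(X)=\frac1{t_j}\int_0^{t_j}\big(b_0(X_s),\ \sqrt{t_j}\,\nabla b_0(X_s)\big)\,\mathrm ds .
\]
We need three lemmas, which are proved in Appendices~\ref{app:occ}--\ref{app:max}. The first says that a single path estimates the $d$-dimensional vector $\sqrt{t_j}\,\nabla b_j$ with an error of order one, although $|\nabla b_0|$ can be of order $1/\sigma$.

\begin{lemma}\label{lem:occ}
For $j\ge1$, $z\in\R^d$, and $y\ge1$, we have $|\bE_zO_j-p_j(z)|\le t_j$ and $\bP_\pi(|O_j|>10y)\le4e^{-y}$.
\end{lemma}

\begin{lemma}\label{lem:mod}
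For $j\ge1$ and $z\in\R^d$, we have $\bP_z\big(\sup_{s\le\tau_j}|p_j(X_s)-p_j(z)|>11R_j^{-6}\big)\le2e^{-R_j^2/16}$.
\end{lemma}

\begin{lemma}\label{lem:max}
For $j\ge0$, $z\in\R^d$, and $S>0$,
\[
\alpha_j\int_0^S\bP_z(X_s\notin\cS_j)\,\mathrm ds\le\int_0^SP_sb_0(z)\,\mathrm ds+t_j .
\]
Moreover, $\pi(\cS_J^c)\le4(\bE_\pi f+\eta)$.
\end{lemma}

\begin{proposition}\label{prop:track}
Attach a tracker of depth $j\le J$ to a stationary Langevin path $X$ that is independent of the tracker's random numbers. Then
\[
\bP\big(X_0\in\cS_j\text{ and the tracker is silent at some time in }[0,T_j)\big)\le e^{-R_j}.
\]
\end{proposition}

\begin{proof}
Let $j=0$ and $X_0\in\cS_0$. Each attempt succeeds with probability at least $1/2-\bP(\sigma|\xi|>1)\ge1/2-\eta^2\ge1/4$. Hence all attempts fail with probability at most $e^{-R_0}$.

Now let $j\ge1$ and assume the claim for depth $j-1$. Write $R=R_j$, $t=t_j$, and $Z=X+u$. Define
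\[
U=-6R\,\psi\big(R(b_j-\alpha_j)\big),\qquad\text{so that}\qquad\nabla U=\Psi_j(p_j).
\]
We have $U\le0$ everywhere, $U=0$ on $\cS_j$, and $U=-6R$ where $b_j\ge\alpha_j+1/R$. Call update $i$ \emph{accurate} if $|\dot u_s-\nabla U(Z_s)|\le R^6$ for all $s\in[s_i,s_{i+1})$. Let $\cE_i$ be the event that $X_0\in\cS_j$ and updates $0,\dots,i-1$ are accurate. For each $i$ with $s_i<T_j$, we show that
\begin{equation}\label{eq:goal}
\bP\big(\cE_i\cap\{\text{update $i$ is not accurate, or the tracker is silent at some time in }[s_i,s_{i+1})\}\big)\le e^{-2R}.
\end{equation}
Summing over the at most $R^{30}+1$ values of $i$ then proves the proposition. Fix $i$.

\emph{Step 1: Comparison with a stationary path.}
Fix a time $r\le s_i$. Let $W$ be a path that equals $Z$ on $[0,r]$ and solves $\mathrm dW_s=(-\nabla V(W_s)+\gamma_s)\,\mathrm ds+\sqrt2\,\mathrm dB_s$ on $[r,r+1]$ with adapted $\gamma$. Here $B$ is the Brownian motion of $X$, possibly continued after $s_i$ by that of one probe of update $i$. Let $\omega$ collect all other random numbers of the tracker, which we regard as drawn at time $0$. We claim that, for every measurable set $A$,
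\begin{equation}\label{eq:transfer}
\bP\Big(\cE_i,\ \int_r^{r+1}|\gamma_s|^2\mathrm ds\le1,\ (W_{r+\cdot},\omega)\in A\Big)
\le3\Big(\int e^{U(z)}\,\bP_z\big((X,\omega)\in A\big)\,\pi(\mathrm dz)\Big)^{1/2},
\end{equation}
where $X$ and $\omega$ are independent on the right. Because $U\le0$, the right side is at most $3\,\bP_\pi((X,\omega)\in A)^{1/2}$.

To prove \eqref{eq:transfer}, let $\bar W$ start at $X_0$ and have drift $-\nabla V+\nabla U$ until time $r$ and drift $-\nabla V$ afterwards. The first of these diffusions preserves the measure $e^U\pi$, and $\mathbf 1_{\cS_j}\pi\le e^U\pi$. Hence the integral in \eqref{eq:transfer} bounds $\bP(X_0\in\cS_j,\ (\bar W_{r+\cdot},\omega)\in A)$. The drift of $Z$ is $-\nabla V(X)+\dot u$. On $\cE_i$, it differs from $(-\nabla V+\nabla U)(Z)$ by at most $1+R^6$ up to time $r$, and $(1+R^6)^2T_j\le2$. Lemma~\ref{lem:girsanov} with $K=3$ gives \eqref{eq:transfer}.

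\emph{Step 2: A helper with a good seed is running.}
Let $\cC_i$ be the event that some helper with seed in $\cS_{j-1}$ runs throughout $[s_i,s_i+t]$. Let $m=\lceil R^2\rceil$, so that $(m+2)t<T_{j-1}$. If $s_i<mt$, then the first helper shows that $\cE_i\subset\cC_i$. Otherwise, consider the last $m$ periods $[kt,(k+1)t]$ completed by time $s_i$. It suffices that the helper of one of them has its seed in $\cS_{j-1}$.

Call period $k$ \emph{safe} if $b_j(Z_{kt})\le\alpha_j+1/R$. By \eqref{eq:transfer} with $r=kt$, the probability that $\cE_i$ holds and period $k$ is not safe is at most $3e^{-3R}$.

Condition on the past at the start of a safe period. By Lemma~\ref{lem:max}, a Langevin path from $Z_{kt}$ lies in $\cS_{j-1}$ at a uniform time of the period with probability at least
\[
1-\frac{\alpha_j+1/R+t_{j-1}/t}{\alpha_{j-1}}\ge\frac{2/R}{\alpha_{j-1}}\ge\frac4R .
\]
The drift of $X+u_{kt}$ differs from the Langevin drift by at most $1$. By Lemma~\ref{lem:girsanov}, this changes the probability by at most $\sqrt t\le1/R$. By successive conditioning, the probability that all $m$ periods are safe and none has a good seed is at most $(1-3/R)^m\le e^{-3R}$. Therefore,
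\begin{equation}\label{eq:cover}
\bP(\cE_i\setminus\cC_i)\le(3m+1)e^{-3R}.
\end{equation}

\emph{Step 3: This helper is not silent, either on $X$ or in a probe.}
At most $R^4+2$ helpers are attached by time $s_i$, each with a shift $u_r$ for a fixed $r\le s_i$. For one of them, apply \eqref{eq:transfer} with $W=X+u_r$ after time $r$. Take for $A$ the event that this helper has its seed in $\cS_{j-1}$ and is silent at some time. A stationary path observed from an independent starting time is stationary, so the induction hypothesis bounds the right side by $3e^{-R_{j-1}/2}\le3e^{-5R}$. Summing over the helpers gives
\begin{equation}\label{eq:silent}
\bP\big(\cE_i\cap\cC_i\cap\{\text{the tracker is silent at some time in }[s_i,s_{i+1})\}\big)\le e^{-4R}.
\end{equation}

Now fix one probe of update $i$, and call it \emph{faithful} if $|g'_s-\nabla V(X'_s)|\le4$ throughout. Let $\vartheta$ be the first time in $[s_i,s_i+t]$ at which no copy displays a vector or $X'$ fails to be regular on $[s_i,\vartheta]$. Set $\vartheta=\infty$ if there is no such time. If $X$ is regular on $[0,s_i]$, then Proposition~\ref{prop:det}(b) gives $|g'_s-\nabla V(X'_s)|\le4$ for $s<\vartheta$.

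Let $\tilde X$ follow $X$ until $s_i$, then $X'$ until $\min\{\vartheta,s_i+t\}$, and then the Langevin equation. For $r\le s_i$, take $W=\tilde X+u_r$ after time $r$. If $X$ is regular on $[0,s_i]$, then $\int|\gamma_s|^2\mathrm ds\le R^{-2}+25t\le1$, so \eqref{eq:transfer} applies.

Suppose that $\cE_i\cap\cC_i$ holds and the probe is not faithful. The path $X$ is not regular on $[0,s_i]$ with probability at most $e^{-R_0}$, by \eqref{eq:reg}. If it is regular, then $\vartheta<\infty$, and one of two cases occurs.
\begin{itemize}
\item The path $\tilde X$ is not regular on $[s_i,s_i+t]$. By \eqref{eq:reg} and \eqref{eq:transfer} with $r=s_i$, this has probability at most $3e^{-R_0/2}$.
\item Some helper with seed in $\cS_{j-1}$, continued by its copy along $\tilde X+u_r$, is silent at some time. A helper continued by a copy is itself a tracker of depth $j-1$ whose random numbers belong to $\omega$. As above, this has probability at most $3(R^4+2)e^{-5R}$.
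\end{itemize}
Since $R_0\ge10R$, we obtain
\begin{equation}\label{eq:faithful}
\bP\big(\cE_i\cap\cC_i\cap\{\text{the probe is not faithful}\}\big)\le e^{-4R}.
\end{equation}

\emph{Step 4: The probes estimate $p_j$.}
Let $\cH$ be the history just before the probes of update $i$, and let $z=Z_{s_i}$. Given $\cH$, the probes are independent and identically distributed. Let $q$ be the conditional probability that a probe is not faithful. We claim that, on $\cE_i\cap\cC_i$,
\begin{equation}\label{eq:tame}
q\le R^{-8}\qquad\text{and}\qquad\bE_z(|O_j|-R^2)_+\le R^{-6},
\end{equation}
except with probability $e^{-3R}$. Indeed, by \eqref{eq:faithful} and Markov's inequality, the first bound fails with probability at most $R^8e^{-4R}$. Lemma~\ref{lem:occ} gives $\bE_\pi(|O_j|-R^2)_+\le40e^{-R^2/10}$. By Markov's inequality and \eqref{eq:transfer} with $r=s_i$, the second bound fails with probability at most $3(40R^6e^{-R^2/10})^{1/2}$.

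Assume \eqref{eq:tame}. We compare the conditional mean of a probe output with $p_j(z)$.
\begin{itemize}
\item Given $Y$, the average inside the projection has mean $O_j(Y)$, because $\bE[f(\theta+\sigma\xi)\xi]/\sigma=\nabla b_0(\theta)$. Its mean-square error is at most $(1+td/\sigma^2)/n\le R^{-12}$. Replacing the output by $\Pi_{R^2}O_j(Y)$ thus changes the mean by at most $R^{-6}$.
\item In a faithful probe, the drift of $Y$ is within $5$ of $-\nabla V(Y)$. By Lemma~\ref{lem:girsanov}, the conditional law of $Y$ is within total variation distance $q+\sqrt{25t/8}\le3R^{-8}$ of $\bP_z$. Replacing it by $\bP_z$ changes the mean by at most $6R^{-6}$.
\item Removing the projection changes the mean by at most $R^{-6}$, by \eqref{eq:tame}. Finally, $|\bE_zO_j-p_j(z)|\le t$ by Lemma~\ref{lem:occ}.
\end{itemize}
The bias is therefore at most $9R^{-6}$. The centered outputs have norm at most $2R^2$, and there are at least $R^{18}$ of them. By \eqref{eq:hoeffding}, we get $|\hat p_i-p_j(z)|\le10R^{-6}$, except with conditional probability $2e^{-R^2/8}$.

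\emph{Step 5: The estimate stays valid until the next update.}
On $[s_i,s_{i+1}]$, the drift of $Z$ is always within $10R^{10}$ of $-\nabla V(Z)$, and $100R^{20}\tau_j\le1$. By Lemmas~\ref{lem:mod} and~\ref{lem:girsanov}, we have $|p_j(Z_s)-p_j(z)|\le11R^{-6}$ throughout this interval, except with probability $2e^{-R^2/32}$. Together with Step 4, this gives
\[
|\dot u_s-\nabla U(Z_s)|=|\Psi_j(\hat p_i)-\Psi_j(p_j(Z_s))|\le45R^{11}\cdot21R^{-6}\le R^6,
\]
so update $i$ is accurate. The exceptional probabilities in \eqref{eq:cover}, \eqref{eq:silent}, and Steps 4 and 5 sum to at most $e^{-2R}$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Cost complexity of the tracked Langevin method}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use Algorithm 2. For a suitable $C$, condition \eqref{eq:rule} gives $\Delta_L^2\le\eta$. The algorithm runs $\lceil T/T_J\rceil$ trackers and makes $\lceil T/h\rceil$ further evaluations. Because $R_0\le\max\{R_J,(128d)^{13/120}\}$, Proposition~\ref{prop:det}(c) gives the cost bound.

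Let $\omega$ collect the random numbers of the trackers and the evaluations. For any continuous path $X$, the rules of Algorithm 2 define $\hat g_s$ as a function of $\omega$ and the path up to time $s$. Let $\mathsf Q$ be the joint law of $(X,\omega)$ in the algorithm. Let $\mathsf P$ be the joint law when $X$ is a Langevin path from $\mu_0$, independent of $\omega$. By Assumption~\ref{asm:warm}, $\mathsf P$ is at most $M$ times the corresponding stationary law.

Let $\cD$ be the event that $|\hat g_s-\nabla V(X_s)|\le4$ for all $s<T$. By Proposition~\ref{prop:det}(b) and $h\le T_0$, it holds whenever $X$ is regular and no tracker is ever silent. Proposition~\ref{prop:track}, Lemma~\ref{lem:max}, and \eqref{eq:reg} give
\[
\mathsf P(\cD^c)\le M\lceil T/T_J\rceil\big(8\eta+e^{-R_J}\big)+M\lceil T\rceil e^{-R_0}\le20\,MTR_J^{12}\eta .
\]

Let $\mathsf Q'$ be obtained from $\mathsf P$ by the Girsanov transformation that adds the bounded drift $\gamma_s=\Pi_4(\nabla V(X_s)-\hat g_s)$. If the evaluation at $X_{kh}$ returns $g$, then on $[kh,(k+1)h)$ we have
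\[
|\gamma_s|^2\le2|g-\nabla V(X_{kh})|^2+2|X_s-X_{kh}|^2 .
\]
If it fails, then $|\gamma_s|^2\le16$. With \eqref{eq:incr}, we obtain
\[
2\dhell(\mathsf P,\mathsf Q')^2\le\KL(\mathsf P\,\|\,\mathsf Q')=\frac14\,\bE_{\mathsf P}\int_0^T|\gamma_s|^2\,\mathrm ds\le\frac{MT}4\big(16\Delta_L^2+4dh\big)\le5MT\eta .
\]

On $\cD$, the path solves the recursion of Algorithm 2 driven by the $\mathsf Q'$-Brownian motion. This recursion has a unique solution, so $\mathsf Q\ge\mathbf 1_{\cD}\mathsf Q'$. Using $\sqrt{\mathsf Q'(\cD^c)}\le\sqrt{\mathsf P(\cD^c)}+\sqrt2\dhell(\mathsf P,\mathsf Q')$, we get
\begin{align*}
\dhell(\mathsf P,\mathsf Q)^2&\le\dhell(\mathsf P,\mathsf Q')^2+\sqrt{\mathsf P(\cD^c)\,\mathsf Q'(\cD^c)}\\
&\le2\dhell(\mathsf P,\mathsf Q')^2+2\,\mathsf P(\cD^c)\le45\,MTR_J^{12}\eta=\epsilon^2/4 .
\end{align*}
Hence $\dhell(\mu,\mu_0P_T)\le\epsilon/2$. The Poincar\'e inequality gives
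\[
\dhell(\mu_0P_T,\pi)^2\le\chi^2(\mu_0P_T\,\|\,\pi)\le Me^{-2T/\kappa}\le\epsilon^2/4,
\]
and the triangle inequality completes the proof.
\end{proof}

\paragraph{Discussion of cost complexity}
Without trackers, the same Girsanov bound charges each failure the amount $|\nabla V|^2$, which is typically of order $d$. The trackers reduce this charge to a constant. Their costs are polynomial because of Lemma~\ref{lem:occ}. The usual score-function estimator of $\nabla b_j$ would need at least about $d$ probes per update, and compounding this factor over the $O(\log\log d)$ depths would give a superpolynomial bound. With Lemma~\ref{lem:occ}, the number of probes depends on $R_j$ only.

\begin{remark}
For the evaluations made by trackers, the proof uses only Assumption~\ref{asm:level} and $\bE_\pi f\le\eta$. The trackers may therefore run on any cheaper level with these two properties. Level $L$ is then evaluated only $\lceil T/h\rceil$ times.
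\end{remark}

\subsection{A lower bound on the required level accuracy}

The next proposition shows that the order $\epsilon^2/\kappa$ in \eqref{eq:rule} is needed even when no evaluation fails.

\begin{proposition}\label{prop:lower}
Let $0<\epsilon\le1/8$, $Q\ge1$, $\kappa\ge1$, and $D^2=128\log(2Q\kappa/\epsilon^2)$. Suppose that $d\ge D^2$ and $\kappa\ge3D^4$. For every algorithm that makes at most $Q$ evaluations, there is an instance of Assumptions~\ref{asm:target}--\ref{asm:warm} with this $\kappa$, with $M=2$, and with $\Delta_L^2\le50D^4\epsilon^2/\kappa$, on which the output has Hellinger error greater than $\epsilon$.
\end{proposition}

\begin{proof}
Let $w=16\epsilon^2$ and $a=3wD^4/\kappa\le w$. Let $\zeta$ equal $1$ with probability $w$, be uniform on $[0,1]$ with probability $a$, and equal $0$ otherwise. For a unit vector $v$, let $\pi$ be the law of $\theta=\zeta Dv+\xi$, where $\xi$ is an independent standard Gaussian vector. Then $\mu_0=N(0,I)\le2\pi$, and
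\[
\nabla V(\theta)=\theta-D\,\bE[\zeta\mid\theta]\,v,\qquad\nabla^2V(\theta)=I-D^2\Var(\zeta\mid\theta)\,vv^\top .
\]
Thus we may take $\beta=D^2$. For a test function $\phi$, let $\bar\phi(x)=\bE\phi(xDv+\xi)$. For $x\in[0,1]$,
\[
|\bar\phi(x)-\bar\phi(0)|^2\le\int_0^1|\bar\phi'|^2\le(D^2/a)\,\bE_\pi|\nabla\phi|^2 .
\]
Conditioning on $\zeta$ and using the Gaussian Poincar\'e inequality gives
\[
\Var_\pi(\phi)\le(1+2wD^2/a)\,\bE_\pi|\nabla\phi|^2\le(\kappa/\beta)\,\bE_\pi|\nabla\phi|^2 .
\]

Let $A_v=\{\theta:|\theta|\le4\sqrt d,\ \theta\cdot v\ge D/2\}$, and let the level return $g=\theta-Dv\,\mathbf 1_{A_v}(\theta)$. Its error is at most $D=\sqrt\beta$. Jensen's inequality and Gaussian tail bounds give
\[
\Delta_L^2\le\bE|\zeta-\mathbf 1_{A_v}(\theta)|^2\le a+2e^{-D^2/8}\le50D^4\epsilon^2/\kappa,\qquad\pi(A_v)\ge w(1-2e^{-D^2/8})\ge9\epsilon^2 .
\]

Now draw $v$ uniformly from the sphere. A fixed point lies in $A_v$ with probability at most $e^{-D^2/128}$. Until a query falls in $A_v$, all answers equal $\theta$ and do not depend on $v$. Hence the output lies in $A_v$ with probability at most $(Q+1)e^{-D^2/128}\le\epsilon^2$. For some $v$, the output law therefore satisfies
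\[
\dhell(\mu,\pi)\ge\big(\sqrt{\pi(A_v)}-\sqrt{\mu(A_v)}\big)/\sqrt2\ge\sqrt2\,\epsilon .\qedhere
\]
\end{proof}

For $d=\lceil\kappa\rceil$ and any fixed polynomial budget $Q$, we have $D^4=O(\log^2(\kappa/\epsilon))$. Thus, for $M=2$ and $\kappa\ge3D^4$, condition \eqref{eq:rule} can be relaxed by at most a polylogarithmic factor.

\section{Tracked Langevin method for Bayesian inverse problems}\label{sec:bayes}

Consider data $y$, a parameter-to-observable map $G$, Gaussian noise with covariance $\Gamma$, and a prior $\pi_0$. The posterior is
\[
\pi(\theta)\propto\exp\big(-\tfrac12|\Gamma^{-1/2}(y-G(\theta))|^2\big)\,\pi_0(\theta).
\]
Suppose that level $\ell$ computes approximations $G_\ell(\theta)$ of $G(\theta)$ and $A_\ell(\theta)$ of the Jacobian $DG(\theta)$. Suppose that it also computes an a posteriori bound $r_\ell(\theta)$ on both $|\Gamma^{-1/2}(G-G_\ell)|$ and $\|\Gamma^{-1/2}(DG-A_\ell)\|_{\mathrm{op}}$. Define the computable quantity
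\[
e_\ell=r_\ell\big(\|\Gamma^{-1/2}A_\ell\|_{\mathrm{op}}+|\Gamma^{-1/2}(G_\ell-y)|+r_\ell\big),
\]
with $r_\ell=e_\ell=\infty$ where the solver fails.

\begin{corollary}\label{cor:bayes}
If the posterior satisfies Assumptions~\ref{asm:target} and~\ref{asm:warm}, then Theorem~\ref{thm:main} applies with $\Delta_\ell^2\le\bE_\pi\min\{1,e_\ell^2/\beta\}$. In particular, if $r_\ell\to0$ in probability under the prior, then \eqref{eq:rule} holds on all sufficiently high levels.
\end{corollary}

\begin{proof}
The vector $g=A_\ell^\top\Gamma^{-1}(G_\ell-y)-\nabla\log\pi_0$ satisfies $|g-\nabla V|\le e_\ell$. Reporting failure when $e_\ell>\sqrt\beta$ gives Assumption~\ref{asm:level} and the bound on $\Delta_\ell$. Moreover,
\[
e_\ell\le r_\ell\big(\|\Gamma^{-1/2}DG\|_{\mathrm{op}}+|\Gamma^{-1/2}(G-y)|+3r_\ell\big).
\]
Since $\pi\ll\pi_0$, this tends to zero in probability under $\pi$, and so $\Delta_\ell\to0$.
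\end{proof}

No moment of the model error is required. The second corollary returns to the example of the introduction. The level assigns zero density outside an unknown set, and only its density can be evaluated.

\begin{corollary}\label{cor:trunc}
Let Assumptions~\ref{asm:target} and~\ref{asm:warm} hold with known $\beta,\lambda,M$, and let $\epsilon$ and $\Lambda$ be as in Theorem~\ref{thm:main}. Let $\pi^{(L)}\propto\pi\mathbf 1_{\Theta_L}$ for an arbitrary unknown measurable set $\Theta_L$. There is an absolute constant $C$ such that, if
\[
\dhell(\pi^{(L)},\pi)^2\le\frac{\epsilon^2}{CM\kappa\Lambda^{13}},
\]
then $\pi$ can be sampled to Hellinger accuracy $\epsilon$ with $C(dM\kappa/\epsilon)^C$ operations and evaluations of the unnormalized log-density of $\pi^{(L)}$.
\end{corollary}

\begin{proof}
Rescale so that $\beta=1$. Let $\delta=\pi(\Theta_L^c)$, so that $\dhell(\pi^{(L)},\pi)^2=1-\sqrt{1-\delta}\ge\delta/2$. Let $\eta_*$ be the right side of \eqref{eq:rule}, and set $\rho=\eta_*/(1000d)$ and $N=\lceil100d^2/\eta_*\rceil$. We construct evaluations that satisfy Assumption~\ref{asm:level}.

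Given $\theta$, draw $N$ uniform unit vectors $v_l$ and keep those for which both points $\theta\pm\rho v_l$ lie in $\Theta_L$. For a kept vector, the central difference of $V$ gives $v_l\cdot\nabla V(\theta)$ with error at most $\rho/2$. Let $\Sigma=N^{-1}\sum_{\text{kept}}v_lv_l^\top$. If $\Sigma\succeq I/(2d)$, return the least-squares estimate of $\nabla V(\theta)$, whose error is at most $\rho\sqrt{d/2}\le1$. Otherwise, report failure.

Let $q(\theta)$ be the probability that a vector is discarded. By \eqref{eq:shift}, $\bE_\pi q\le2(\delta+\rho)$. For a unit vector $x$ we have $\bE(v_l\cdot x)^4\le3/d^2$, so the Cauchy--Schwarz inequality gives $\bE\Sigma\succeq(1-\sqrt{3q})I/d$. Also, $\bE\|\Sigma-\bE\Sigma\|_{\mathrm{HS}}^2\le1/N$. Thus, wherever $q\le1/48$, failure has probability at most $16d^2/N$. By Markov's inequality,
\[
\Delta_L^2\le96(\delta+\rho)+16d^2/N+d\rho^2/2\le192\dhell(\pi^{(L)},\pi)^2+\eta_*/2 .
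\]
For large $C$ this is at most $\eta_*$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Conclusions}

For targets with Lipschitz score and a Poincar\'e inequality, and given a warm start, a reported failure limits the accuracy of polynomial-time sampling no more than a gradient error of size $\sqrt\beta$ does, up to logarithmic factors. The level can therefore be selected by a rule that does not involve the dimension, whatever the shape of its failure set. Two questions remain open. The first is whether the same holds when large errors are not reported, as for a general level that is only known to be close to the target in Kullback--Leibler divergence. The second is whether the degree of the polynomial can be reduced enough to give a practical method.

\appendix

\section{Standard facts}\label{app:facts}

In all appendices, $\beta=1$ and $V$ is smooth with bounded derivatives of orders $\ge2$. Then $P_sb_0$ has bounded derivatives of all orders, uniformly for $s\le1$, which justifies the calculus below.

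\paragraph{Semigroup bounds}
Let $\phi$ be bounded and vector-valued, and let $0<s\le1/2$. Since $\nabla^2V\succeq-I$ and $1-e^{-2s}\ge s$, the reverse Poincar\'e inequality \cite[Theorem~4.7.2]{BGL}, summed over the components, gives
\begin{equation}\label{eq:revP}
\|\nabla P_s\phi\|_{\mathrm{HS}}^2\le\frac{P_s|\phi|^2-|P_s\phi|^2}{s}.\qquad\text{In particular,}\quad|\nabla P_sb_0|\le\frac1{2\sqrt s}.
\end{equation}
The Jacobian of the Langevin flow is within $e^s-1\le2s$ of the identity. For scalar $\phi$, it follows that
\begin{equation}\label{eq:comm}
|\nabla P_s\phi-P_s\nabla\phi|\le2s\sup|\nabla\phi| .
\end{equation}

\paragraph{Shifts}
We have $\|\pi(\cdot-x)-\pi\|_{L^1}\le\bE_\pi|x\cdot\nabla V|$ and $\bE_\pi(x\cdot\nabla V)^2=\bE_\pi[x^\top\nabla^2V\,x]\le|x|^2$. Hence, for $0\le\phi\le1$,
\begin{equation}\label{eq:shift}
\bE_\pi\phi(\theta+x)\le\bE_\pi\phi+|x| .
\end{equation}

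\paragraph{Vector martingales}
Let $N$ be a continuous vector-valued local martingale with $N_0=0$, and let $\langle N\rangle$ be the sum of the quadratic variations of its components. The Hessian of $\cosh(c|x|)$ is at most $c^2\cosh(c|x|)I$, so $\cosh(c|N|)e^{-c^2\langle N\rangle/2}$ is a supermartingale. Taking $c=x/v$ gives
\begin{equation}\label{eq:mart}
\bP\Big(\sup_{s\le S}|N_s|\ge x,\ \langle N\rangle_S\le v\Big)\le2e^{-x^2/(2v)} .
\end{equation}
Its discrete counterpart \cite{Pinelis} states that the average $\bar Y$ of $k$ independent centered vectors of norm at most $c$ satisfies
\begin{equation}\label{eq:hoeffding}
\bP(|\bar Y|\ge x)\le2e^{-kx^2/(2c^2)} .
\end{equation}

\paragraph{Increments}
A stationary Langevin path on a bounded interval is again a Langevin path when time is reversed. Subtracting the forward and backward equations cancels the drift \cite{LZ}. This gives $X_s-X_0=(B_s-\hat B_s)/\sqrt2$, where $B$ and $\hat B$ both have the law of Brownian motion. Hence
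\begin{equation}\label{eq:incr}
\bE_\pi|X_s-X_0|^2\le2ds .
\end{equation}
By \eqref{eq:mart} and $R_0^{10}\ge128d$,
\[
\bP_\pi\Big(\sup_{s\le2T_0}|X_s-X_0|\ge1/4\Big)\le4e^{-1/(128dT_0)}\le4e^{-R_0^2}.
\]
A union bound over the intervals $[kT_0,(k+2)T_0]$ proves \eqref{eq:reg}.

\begin{lemma}[Change of drift]\label{lem:girsanov}
Let $B$ be a Brownian motion for a filtration $(\mathcal F_s)$, and let $(W_0,\omega)$ be $\mathcal F_0$-measurable. On a bounded interval, let
\[
\mathrm dW_s=(a(s,W_s)+\gamma_s)\,\mathrm ds+\sqrt2\,\mathrm dB_s,
\]
where $a$ is Lipschitz in space and piecewise constant in time, and $\gamma$ is progressively measurable with bounded paths. Let $\bar W$ solve the same equation from $W_0$ with $\gamma=0$. For a measurable set $A$, write $\bar p=\bP((\bar W,\omega)\in A)$. Then, for every $K>0$,
\[
\bP\Big((W,\omega)\in A,\ \int|\gamma_s|^2\,\mathrm ds\le K\Big)\le\min\Big\{e^{K/4}\sqrt{\bar p},\ \ \bar p+\sqrt{K/8}\Big\}.
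\]
\end{lemma}

\begin{proof}
Set $\gamma$ to zero as soon as $\int|\gamma_s|^2\mathrm ds$ would exceed $K$. This does not change $W$ on the event in question, so we may assume that the integral is always at most $K$. Let
\[
\mathcal Z=\exp\Big(-\tfrac1{\sqrt2}\int\gamma_s\cdot\mathrm dB_s-\tfrac14\int|\gamma_s|^2\,\mathrm ds\Big).
\]
By Girsanov's theorem, $(W,\omega)$ has the law of $(\bar W,\omega)$ under $\mathcal Z\bP$. We have $\bE\mathcal Z^{-1}\le e^{K/2}$ and $\KL(\bP\,\|\,\mathcal Z\bP)\le K/4$. The Cauchy--Schwarz and Pinsker inequalities give the two bounds.
\end{proof}

\section{Proof of Lemma~\ref{lem:occ}}\label{app:occ}

Write $t=t_j\le1/4$. Let $H(s,\cdot)=\int_0^{t-s}P_rb_0\,\mathrm dr$ and $F=\nabla H$. Then
\[
(\partial_s+\cL)H=-b_0,\qquad|\cL H|=|P_{t-s}b_0-b_0|\le1,\qquad|F|\le\sqrt t,
\]
where the last bound follows from \eqref{eq:revP}. Differentiating the first identity gives $(\partial_s+\cL)F=-\nabla b_0+\nabla^2V\,F$. Since $F(t,\cdot)=0$ and $F(0,\cdot)=t\nabla b_j$, It\^o's formula for $F_s=F(s,X_s)$ gives
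\begin{equation}\label{eq:ito}
\int_0^t\nabla b_0(X_s)\,\mathrm ds=t\nabla b_j(X_0)+\int_0^t\nabla^2V(X_s)F_s\,\mathrm ds+N_t,
\end{equation}
where $N$ is the martingale part of $F_s$. The middle term has norm at most $t^{3/2}$. Taking expectations and dividing by $\sqrt t$ proves $|\bE_zO_j-p_j(z)|\le t$.

For the tail bound, let $X$ be stationary. Define
\[
I=\int_0^tF_s\cdot\nabla b_0(X_s)\,\mathrm ds,\qquad N'=\int F_s\cdot\mathrm dN_s,
\]
so that $\langle N'\rangle_t\le t\langle N\rangle_t$. It\^o's formula for $|F_s|^2$ gives
\begin{equation}\label{eq:bracket}
\langle N\rangle_t=-|F_0|^2+2I-2\int_0^tF_s\cdot\nabla^2V(X_s)F_s\,\mathrm ds-2N'_t\le2I+2t^2-2N'_t .
\end{equation}

We first bound $I$. Let $c=F\cdot\nabla b_0/t$ and
\[
\phi(s,\theta)=\bE\Big[\exp\int_s^tc(r,X_r)\,\mathrm dr\ \Big|\ X_s=\theta\Big],
\]
which solves $(\partial_s+\cL+c)\phi=0$ with $\phi(t,\cdot)=1$. Integrating by parts and using $0\le b_0\le1$, we get
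\[
\int c\,\phi^2\,\mathrm d\pi=-\frac1t\int b_0\big(\phi^2\cL H+2\phi\,F\cdot\nabla\phi\big)\,\mathrm d\pi\le\frac2t\int\phi^2\,\mathrm d\pi+\int|\nabla\phi|^2\,\mathrm d\pi .
\]
This removes the large gradient $\nabla b_0$ without introducing the dimension. Consequently,
\[
-\frac12\frac{\mathrm d}{\mathrm ds}\int\phi^2\,\mathrm d\pi=\int\big(c\,\phi^2-|\nabla\phi|^2\big)\,\mathrm d\pi\le\frac2t\int\phi^2\,\mathrm d\pi ,
\]
and so $\bE_\pi e^{I/t}\le\|\phi(0,\cdot)\|_{L^2(\pi)}\le e^2$. Thus $I\le t(2+y)$, except with probability $e^{-y}$.

Next, $\exp\big(-N'/(2t)-\langle N'\rangle/(8t^2)\big)$ is a supermartingale. Hence, except with probability $e^{-y}$,
\[
-N'_t\le\frac{\langle N'\rangle_t}{4t}+2ty\le\frac{\langle N\rangle_t}4+2ty .
\]
Inserting both bounds in \eqref{eq:bracket} gives $\langle N\rangle_t\le4t(2+y)+4t^2+8ty\le21ty$. By \eqref{eq:mart}, we then have $|N_t|\le7y\sqrt t$, except with a further probability $2e^{-y}$. Finally, \eqref{eq:ito} gives $|O_j|\le1+1+t+7y\le10y$. \qed

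\section{Proof of Lemma~\ref{lem:mod}}\label{app:mod}

Write $t=t_j$ and $R=R_j$. For $0\le r\le t$,
\[
P_rb_j-b_j=\frac1t\Big(\int_t^{t+r}P_sb_0\,\mathrm ds-\int_0^rP_sb_0\,\mathrm ds\Big).
\]
This function is bounded by $r/t$. By \eqref{eq:revP}, its gradient is bounded by $2\sqrt r/t$. With \eqref{eq:comm}, we get
\[
|P_rp_j-p_j|\le r/t+2\sqrt{r/t}+2r\le5\sqrt{r/t}.
\]
Let $r_*=tR^{-12}$, so that $\tau_j=r_*R^{-14}$. For $s\le\tau_j$, the martingale $N_s=(P_{r_*-s}\,p_j)(X_s)$ is within $5R^{-6}$ of $p_j(X_s)$. Since $|p_j|^2\le2$, inequality \eqref{eq:revP} gives
\[
\langle N\rangle_{\tau_j}\le2\int_0^{\tau_j}\frac{2\,\mathrm ds}{r_*-s}\le8R^{-14}.
\]
By \eqref{eq:mart}, we have $\sup_{s\le\tau_j}|N_s-N_0|\le R^{-6}$, except with probability $2e^{-R^2/16}$. The triangle inequality gives the claim. \qed

\section{Proof of Lemma~\ref{lem:max}}\label{app:max}

We use the classical covering argument for the maximal ergodic inequality. Let $A$ be the closed set on which $b_i\ge\alpha_j$ for some $1\le i\le j$. When the path first visits $A$, choose the smallest such $i$ and mark the following time interval of length $t_i$. From the end of that interval, repeat the procedure. Keep the marked intervals that begin before time $S$. Their number is bounded.

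By the strong Markov property and the definition of $b_i$, the integral of $b_0(X_s)-\alpha_j$ over a marked interval has nonnegative conditional expectation given the past at its beginning. In addition, mark every remaining time $s<S$ at which $b_0(X_s)\ge\alpha_j$. The marked set $\mathcal I$ lies in $[0,S+t_j]$ and contains every $s<S$ with $X_s\notin\cS_j$. Therefore,
\[
\alpha_j\int_0^S\bP_z(X_s\notin\cS_j)\,\mathrm ds\le\alpha_j\,\bE_z|\mathcal I|\le\bE_z\int_{\mathcal I}b_0(X_s)\,\mathrm ds\le\int_0^SP_sb_0(z)\,\mathrm ds+t_j .
\]
Integrating over $z\sim\pi$, dividing by $S$, and letting $S\to\infty$ gives $\alpha_J\,\pi(\cS_J^c)\le\bE_\pi b_0$. By \eqref{eq:shift}, we have $\bE_\pi b_0\le\bE_\pi f+\sigma\sqrt d=\bE_\pi f+\eta$. Since $\alpha_J\ge1/4$, the second claim follows. \qed

\end{document}
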